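# Normal Inference for Large Dimensional Panels When Treatment Depends Arbitrarily on the Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper develops entrywise inference for a factor model with non-stationary two-way fixed effects when missingness may depend, in an unknown way, on the factors and on past, present and future idiosyncratic errors. Duan, Pelger, and Xiong (2024) prove asymptotic normality at rate $\sqrt{\min(N,T)}$ for observation patterns that are independent of both. We drop this independence and determine exactly when their conclusion survives. Under staggered adoption with overlap, normal inference at their rate is possible at almost all dates if and only if $N/T+T/N\to\infty$. For time-averaged treatment effects, it is possible for every $N/T$. Without overlap, and with at most $S$ endogenous observation spells per unit, the necessary and sufficient condition is $NS/T\to0$. The estimators use no model of selection and need only four moments.

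**Keywords:** Factor Analysis, Fixed Effects, Missing Not at Random, Selection on Outcomes, Staggered Adoption, Asymptotic Normality

**JEL classification:** C14, C23, C38, C55

## 1 Introduction

In a causal panel, the untreated outcomes of treated units are missing entries. A factor model allows one to impute them, and a central limit theorem for the imputations yields confidence intervals. Duan, Pelger, and Xiong (2024), henceforth DPX, prove such a theorem for their wi-PCA estimator. They allow unrestricted time effects, and treatment that depends on the fixed effects and the loadings.

Their theorem requires treatment to be independent of the factors and the idiosyncratic errors. Yet units often adopt a policy because of their own outcomes (Ashenfelter and Card, 1985). Such selection can produce a bias as large as the standard error, even if no unit looks ahead.

In this paper, we let the observation pattern depend on every random variable in the model. With $\delta=\min(N,T)$, the results are as follows.

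| Observation pattern | Target | Normal inference at rate $\sqrt\delta$ or faster |
|---|---|---|
| Exogenous, as in DPX | each date | always |
| Endogenous, with overlap | almost all dates | iff $N/T+T/N\to\infty$ |
| Endogenous, with overlap | average over a fixed share of dates | always |
| Endogenous, $S$ spells per unit | almost all dates | iff $NS/T\to0$ |

Overlap means that every unit stays untreated with probability bounded away from zero. The qualifier "almost all" cannot be removed.

We use two estimators. The first removes the time effects by differencing pairs of units and then applies principal components. In long panels, its errors obey a central limit theorem uniformly over all admissible patterns, and hence for any selected pattern. In wide panels, the selection bias must be removed. The second estimator does so by fitting the tails of time-averaged residuals, which are nearly Gaussian whatever the error distribution. When $N$ and $T$ are proportional, we show that no estimator delivers entrywise normal inference at the full rate.

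Our work relates to three literatures. The first concerns entrywise inference with missing data. Following Bai (2003), it includes Bai and Ng (2021), Xiong and Pelger (2023), Choi and Yuan (2023), Yan and Wainwright (2024), and Su and Wang (2024). The last of these allows selection on factors and loadings. All of them keep the pattern exogenous with respect to the errors, as does the informative-missingness theory of Chen, Niu, Xu, and Zhu (2026).

The second literature allows structured selection on shocks. Arkhangelsky and Hirshberg (2023) and Zhang (2026) study treatment effects under selection on past outcomes. For common parameters, Czarnowske and Stammann (2026) allow selection on past outcomes, and Su, Wang, and Wang (2025) allow a Heckman correction. We target individual entries, and we restrict neither the timing nor the form of the dependence.

The third concerns realisable contamination (Ma, Verchand, Berrett, Wang, and Samworth, 2024; Verchand, Pensia, Haque, and Kuditipudi, 2026; Diakonikolas, Kane, and Pittas, 2026). It shows that Gaussian means and regression coefficients can be estimated, at logarithmic rates, under arbitrary selection with overlap. This is akin to identification at infinity (Chamberlain, 1986). We borrow three ideas from it: identification from Gaussian tails, aggregation of one-dimensional projections, and lower bounds that match densities away from the tails. Our observation is that a panel supplies the Gaussian tails by itself, and that a logarithmic gain suffices to make the bias negligible. To our knowledge, the resulting limit theorems and their exact boundaries are new.

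Sections 2 and 3 give the model and the estimators, and Section 4 states the theorems. Section 5 treats causal effects, Section 6 discusses scope, and Section 7 concludes. The Appendix contains the proofs.

## 2 Model Setup

### 2.1 Model

For units $j\le N$ and dates $t\le T$,

$$Y_{jt}=C_{jt}+\epsilon_{jt},\qquad C_{jt}=\mu+\alpha_j+\xi_t+\Lambda_j^\top F_t,$$

where $\Lambda_j,F_t\in\mathbb R^k$ and $k$ is fixed and known. We see $W\in\{0,1\}^{N\times T}$ and the outcomes with $W_{jt}=1$. The target is $C_{it}$ for a fixed unit $i$. Limits are taken along a given sequence with $N,T\to\infty$.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and set

$$L_j=\begin{pmatrix}1\\ \Lambda_j\end{pmatrix},\quad G_t=\begin{pmatrix}1\\ F_t\end{pmatrix},\quad \Gamma_t=\frac1N\sum_jW_{jt}L_jL_j^\top,\quad Q_{jl}=\{t:W_{jt}=W_{lt}=1\}.$$

### 2.2 Observation Patterns

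We consider two assumptions. The first combines a general exogenous pattern $V$ with an endogenous pattern $A$.

**Assumption 1 (Endogenous Spells).** *$W_{jt}=V_{jt}A_{jt}$ for binary arrays $V$ and $A$ such that:*

1. *$(V,\Lambda)$ is independent of $(F,\epsilon)$.*
2. *For each $j$, the set $\{t:A_{jt}=1\}$ is a union of at most $S$ intervals, called spells. The number $S\ge1$ may grow with $N$ and $T$.*
3. *For some $q>0$, the events $\mathcal E_t=\{\min_{j\ne l}|Q_{jl}|\ge qT,\ \Gamma_t\succeq qI\}$ satisfy $\min_t\mathbb P(\mathcal E_t)\to1$.*

The array $A$ may be chosen by a planner who sees the complete panel and all of its components. The analyst need not know $V$, $A$ or $S$. Staggered adoption has $S=1$, and switchback designs have larger $S$.

The setting of DPX is $A\equiv1$. The bound on $|Q_{jl}|$ is automatic for their monotone patterns and is implicit in their proofs otherwise. The bound on $\Gamma_t$ follows from their lower bound on the observation probabilities, by the thinning argument below.

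For the second assumption, let $\mathcal N_c$ be the set of units observed at all dates.

**Assumption 2 (Overlap).** *For some $q>0$ and $\eta\in(0,1)$:*

1. *All units are observed up to a known nonrandom date $T_0\in[qT,(1-q)T]$.*
2. *Given $(\alpha,\xi,\Lambda,F,\epsilon)$, the events $\{j\in\mathcal N_c\}$ are independent and have probabilities $p_j\ge\eta$.*

For staggered adoption, this is what Assumptions 1.2 and 1.3 of DPX require once $F$ and $\epsilon$ are added to their conditioning set. Their exogeneity condition, Assumption 1.1, is deleted.

Keeping each $j\in\mathcal N_c$ independently with probability $\eta/p_j$ gives a latent subset $\mathcal N_*\subseteq\mathcal N_c$. Its membership indicators are i.i.d. Bernoulli($\eta$) and independent of $(\Lambda,F,\epsilon)$. Define the *reduced pattern* by keeping only the entries with $t\le T_0$ or $j\in\mathcal N_c$. Under Assumption 3 below, it satisfies Assumption 1 with $S=1$, because

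$$\Gamma_t\succeq \frac1N\sum_{j\in\mathcal N_*}L_jL_j^\top\xrightarrow{p}\eta\,\mathbb E[L_1L_1^\top]\succ0.$$

## 3 Pairwise-Difference PCA and Tail Correction

### 3.1 Estimation of Fixed Effects and Latent Factor Model

For $j\neq l$, let $\hat m_{jl}$ and $\hat d_{jl}$ be the sample mean and variance, with divisor $|Q_{jl}|$, of $Y_{jt}-Y_{lt}$ over $t\in Q_{jl}$. Set both to zero for $j=l$. The time effects cancel exactly, so no observation probabilities are needed. With $J=I_N-\mathbf 1\mathbf 1^\top/N$, define

$$\hat\alpha_j=\frac1N\sum_l\hat m_{jl},\qquad \hat B=-\frac1{2N}\,J\,(\hat d_{jl})_{j,l}\,J. \tag{1}$$

Let $\hat\Theta$ be the diagonal matrix of the $k$ largest eigenvalues of $\hat B$. Let $\hat\Lambda$ be $\sqrt N$ times the matrix of corresponding orthonormal eigenvectors. Put $\hat L_j=(1,\hat\Lambda_j^\top)^\top$ and $\hat\sigma^2=\operatorname{tr}\hat B-\operatorname{tr}\hat\Theta$. This step combines the pairwise averaging of Xiong and Pelger (2023) with classical scaling (Torgerson, 1952).

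A cross-sectional regression at date $t$ gives the estimate and its standard error:

$$\hat\gamma_j=W_{jt}\hat L_i^\top\Big(\sum_lW_{lt}\hat L_l\hat L_l^\top\Big)^{-1}\hat L_j,\qquad \hat C_{it}=\hat\alpha_i+\sum_j\hat\gamma_j(Y_{jt}-\hat\alpha_j),\qquad \hat s_{it}=\hat\sigma\|\hat\gamma\|.$$

### 3.2 Tail Correction

Averaging over control units is inadequate in wide panels. Suppose there are no factors. Let a unit stay untreated with probability one if its mean error up to $T_0$ is positive, and with probability $\eta$ otherwise. Let all other units adopt at $T_0+1$. The controls' mean pre-treatment error is then of exact order $T^{-1/2}$. It enters every difference-in-differences imputation as a bias, and it has the order of the standard error when $N\gtrsim T$.

The following estimator removes such biases under Assumption 2. Fix nonrandom disjoint blocks $B_1,\dots,B_m\subseteq\{T_0+1,\dots,T\}$ of $n$ dates each. A bar with subscript $b$ denotes an average over $B_b$. The targets are $\bar C_{ib}$, so $n=1$ gives single entries. Let $\mathcal V$ consist of the $2^m$ unit vectors in $\mathbb R^T$ that equal a constant $\pm(mn)^{-1/2}$ on each block and vanish elsewhere. Set

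$$\pi=\Big(\frac mN+\frac1{mn}\Big)^{1/4},\qquad h=\lceil\pi N\rceil .$$

1. Compute $\hat\alpha_j,\hat L_j,\hat\Theta,\hat\sigma$ from (1), using only the dates $t\le T_0$.
2. For each $v\in\mathcal V$, let $\hat\beta(v)$ minimize over $\beta$ the $h$-th largest of the numbers
$$\Big|\sum_tv_t(Y_{jt}-\hat\alpha_j)-\hat L_j^\top\beta\Big|,\qquad j\in\mathcal N_c.$$
For every unit $j$, put $\hat\psi_j(v)=\hat\alpha_j\sum_tv_t+\hat L_j^\top\hat\beta(v)$.
3. Let $(\tilde C_{jb})_{b\le m}$ minimize $\max_{v\in\mathcal V}\big|\sum_bc_b\sum_{t\in B_b}v_t-\hat\psi_j(v)\big|$ over $c\in\mathbb R^m$.

Step 2 is least quantile of squares regression (Rousseeuw, 1984), at a quantile tending to one. Both minima are attained, since each problem reduces to finitely many linear programs.

For the standard error, let $\hat F_b$ be the slope in the least squares regression of $\bar Y_{jb}-\hat\alpha_j$ on $\hat L_j$ over $\mathcal N_c$, and set

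$$\tilde s_b^2=\hat\sigma^2\big(1+\hat F_b^\top\hat\Theta^{-1}\hat F_b\big)/T_0.$$

Whenever an estimate is undefined or a standard error is not positive, we set it to one.

## 4 Inferential Theory

### 4.1 Assumptions

**Assumption 3 (Factor Model).** *The families $(\Lambda_j)$, $(F_t)$ and $(\epsilon_{jt})$ are each i.i.d. and are mutually independent. Their laws do not depend on $(N,T)$ and have finite fourth moments. Moreover, $\mathbb EF_t=0$, $\mathbb E\epsilon_{jt}=0$, $\operatorname{Var}F_t=\Sigma_F\succ0$, $\operatorname{Var}\Lambda_j\succ0$ and $\operatorname{Var}\epsilon_{jt}=\sigma^2>0$. The effects $\mu,\alpha,\xi$ are arbitrary.*

This is the model of Theorem 2 in DPX, with four error moments instead of eight and no condition on the fixed effects.

We call statistics $Z_t$, $t\in\mathcal T$, *asymptotically normal at almost all $t$* if

$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\sup_x|\mathbb P(Z_t\le x)-\Phi(x)|\to0.$$

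Equivalently, convergence to $\mathcal N(0,1)$ is uniform outside a vanishing share of the indices.

### 4.2 Asymptotic Normality

**Theorem 1 (Pairwise-Difference PCA).** *Suppose Assumptions 1 and 3 hold.*

1. *If $NS/T\to0$, then $\hat s_{it}=O_p(N^{-1/2})$ uniformly in $t$, and $Z_{it}=(\hat C_{it}-C_{it})/\hat s_{it}$ is asymptotically normal at almost all dates. More precisely, for $\iota=0,1$,*
$$\frac1T\sum_t\sup_x\big|\mathbb P(Z_{it}\le x,\,W_{it}=\iota)-\Phi(x)\,\mathbb P(W_{it}=\iota)\big|\to0.$$
2. *If $A\equiv1$, then for every $t$ and with no condition on $N/T$, $(\hat C_{it}-C_{it})/\sigma_{it}\xrightarrow{d}\mathcal N(0,1)$. Here $\sigma_{it}$, given in (A.5), is of exact order $\delta^{-1/2}$ in probability.*

By Part 1, the normal approximation also holds conditionally on the entry being missing. Part 2 shows that the conclusion of DPX is retained in their own setting. It needs neither their three cases (their Assumption 4) nor their limit conditions (their Assumption 6).

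**Theorem 2 (Tail Correction).** *Suppose Assumptions 2 and 3 hold, $m/N\to0$, and $mn/T$ is bounded away from zero. Then*

$$\frac{\tilde C_{ib}-\bar C_{ib}}{\tilde s_b}$$

*is asymptotically normal at almost all blocks $b$. At a block drawn uniformly and independently of the panel,*

$$T_0\tilde s_b^2=\sigma^2\big(1+\bar F_b^\top\Sigma_F^{-1}\bar F_b\big)+o_p(1).$$

With $n=1$, this gives entrywise inference at rate $\sqrt T$ whenever $N/T\to\infty$. With $m=1$, it gives $\sqrt T$ inference on a time average for every $N/T$. The variance is that of an oracle who knows $\xi$ and $F$ and runs least squares on the first $T_0$ outcomes of unit $i$. Selection of the controls therefore has no first-order cost.

### 4.3 Necessary and Sufficient Conditions

We say that *$\sqrt\delta$-normal inference is possible* under a set of assumptions if there are statistics $\check C_{it}$ and $\check s_{it}>0$ with two properties, for every sequence of models satisfying those assumptions:

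- $(\check C_{it}-C_{it})/\check s_{it}$ is asymptotically normal at almost all dates.
- $\check s_{it}=O_p(\delta^{-1/2})$ at a date drawn uniformly and independently of the panel.

Under Assumption 2, only the dates $t>T_0$ are counted, since no earlier entry is missing.

**Theorem 3 (Exact Boundaries).** *Maintain Assumption 3.*

1. *Under Assumption 2 with any fixed $\eta\in(0,1)$, $\sqrt\delta$-normal inference is possible if and only if $N/T+T/N\to\infty$.*
2. *Under Assumption 1, it is possible if and only if $NS/T\to0$.*
3. *Under Assumption 2, no estimator of $C_{it}$ at a prescribed date $t>T_0$ is consistent for all models.*

*The negative statements hold even if $\alpha$, $\Lambda$, $F$ and the error distribution are known. In Parts 1 and 3, they already hold for simultaneous adoption.*

The balanced case fails for the following reason. Under overlap, selection can hide a shift of $\pm a/\sqrt T$ in each time effect, leaving only about $e^{-c/a^2}$ of information per unit. Learning the signs of all the shifts takes information of order $T$. For every fixed $a$, this much is available when $N/T\to\infty$. For small $a$, it is not available when $N\asymp T$. When $N/T\to0$, the shifts are smaller than the standard error and do not matter.

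## 5 Application to Causal Inference

Let $Y$ denote untreated outcomes and $Y^{(\mathrm{tr})}$ treated outcomes. Take a single block of $n$ dates and drop the subscript $b$. For a unit $j$ that is treated throughout the block, the average effect and its estimate are

$$\tau_j=\bar Y^{(\mathrm{tr})}_j-\bar Y_j,\qquad \hat\tau_j=\bar Y_j^{(\mathrm{tr})}-\tilde C_j.$$

The error is $\hat\tau_j-\tau_j=\bar Y_j-\tilde C_j$. For every unit, define

$$Z_j=\frac{\bar Y_j-\tilde C_j}{\hat\sigma\sqrt{1/n+1/T_0}}.$$

**Corollary 1.** *Suppose Assumptions 2 and 3 hold and $n\to\infty$. With no condition on $N/T$,*

$$Z_i\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\sup_x\Big|\frac1N\sum_j1\{Z_j\le x\}-\Phi(x)\Big|\xrightarrow{p}0.$$

Among treated units alone, the $Z_j$ need not be normal, because treatment may select on them. However, $Z_j$ is observed for the controls. If the treated share is bounded away from zero, Corollary 1 shows by subtraction that

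$$\hat\Psi(x)=\frac{N\Phi(x)-\#\{j\in\mathcal N_c:Z_j\le x\}}{N-|\mathcal N_c|}$$

is uniformly consistent for the empirical distribution of $Z_j$ among treated units. Under simultaneous adoption, critical values from $\hat\Psi$ therefore give intervals that cover $\tau_j$ for the nominal share of treated units in the limit.

## 6 Discussions

### 6.1 Balanced Panels

When $N\asymp T$, either of two small concessions restores normal inference under overlap. One may apply Theorem 1 to the reduced pattern of the first $N'=o(T)$ units, which attains any diverging rate slower than $\sqrt\delta$. Alternatively, Theorem 2 attains the full rate for averages over $n$ dates, however slowly $n$ grows.

### 6.2 Limitations

Like Theorem 2 of DPX, our results assume i.i.d. errors and a known number of strong factors. Theorem 2 is not conditional on the treatment status of unit $i$. Its estimator requires $2^m$ regressions. It is practical for a few time averages, but for entrywise inference in wide panels it establishes statistical possibility only. Since it relies on tails, its bias should be expected to vanish slowly. We make no finite-sample claims.

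## 7 Conclusion

Entrywise normal inference in factor models with two-way fixed effects does not require treatment to be independent of the errors. With overlap, it holds at the usual rate at almost all dates, in both long and wide panels. It is impossible at that rate in balanced panels, where time averages can still be handled.

## Appendix: Proofs

We normalize $\Sigma_F=I$ by transforming $F$ and $\Lambda$, and write $\mathcal G=\sigma(\Lambda,V)$. The positive constants $K$ and $c$ do not depend on $N,T,S,m,n$. For an array indexed by units, $b_j=O_*(x)$ means

$$\|b_i\|^2+\frac1N\sum_j\|b_j\|^2=O_p(x^2),$$

and $o_*$ is defined likewise. We use two published results besides textbook inequalities.

**Berry–Esseen bounds** (Chen, Goldstein, and Shao, 2011, Chapter 3). Let $x_j$ be i.i.d. with mean zero and variance one, and let $\sum_jc_j^2=1$. Then $\sum_jc_jx_j$ is within $K\,\mathbb E|x_1|^3\sum_j|c_j|^3$ of $\mathcal N(0,1)$, both in Kolmogorov distance and for expectations of 1-Lipschitz functions.

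**Vector contraction** (Maurer, 2016). Let $\mathcal W$ be finite, and let $f_t:\mathcal W\to\mathbb R$ and $\Xi_t:\mathcal W\to\mathbb R^d$ satisfy $|f_t(w)-f_t(w')|\le\|\Xi_t(w)-\Xi_t(w')\|$. For independent random signs $r_t$ and $r_{to}$,

$$\mathbb E\max_w\sum_tr_tf_t(w)\le\sqrt2\,\mathbb E\max_w\sum_t\sum_{o\le d}r_{to}\Xi_{to}(w).$$

### A.1 Preliminary Lemmas

**Lemma 1.** *Let $x_1,\dots,x_T$ be independent and centered, with $v=\sum_t\mathbb Ex_t^2<\infty$. Let $X^*$ be the maximum of $|\sum_{t\in D}x_t|$ over unions $D$ of at most $S$ intervals. Then $\mathbb EX^*\le4\sqrt{Sv}$ and $\mathbb E(X^*)^2\le17Sv$.*

*Proof.* We use the jump-counting argument associated with Lépingle (1976). Let $X_t$ be the partial sums and fix $\lambda>0$. Set $t_0=0$, and let $t_{o+1}$ be the first $t>t_o$ with $|X_t-X_{t_o}|\ge\lambda/2$. Let $n_\lambda$ count the indices $o\ge1$ with $t_o\le T$. Martingale increments between stopping times are orthogonal, so $(\lambda/2)^2\,\mathbb En_\lambda\le v$.

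An interval whose sum exceeds $\lambda$ in absolute value must contain one of these stopping times. Among $S$ disjoint intervals, at most $\min(S,n_\lambda)$ therefore have such a sum. Hence

$$\mathbb EX^*\le\int_0^\infty\min(S,4v/\lambda^2)\,d\lambda=4\sqrt{Sv}.$$

Replacing $x_t$ by $x_t'$ changes $X^*$ by at most $|x_t-x_t'|$. The Efron–Stein inequality gives $\operatorname{Var}X^*\le v$. ∎

Let $\mathcal W$ be the set of binary $N\times T$ arrays with at most $S$ spells per row. For $w\in\mathcal W$, put

$$U_t(w)=\frac1{\sqrt N}\sum_jV_{jt}w_{jt}L_j\epsilon_{jt},\qquad\Gamma_t(w)=\frac1N\sum_jV_{jt}w_{jt}L_jL_j^\top,$$

and $\Xi_t(w)=(V_{it}w_{it},U_t(w),\Gamma_t(w))$. Write $U_t=U_t(A)$.

**Lemma 2.** *Under Assumptions 1 and 3, for any $\mathcal G$-measurable 1-Lipschitz functions $f_t$,*

$$\mathbb E\max_{w\in\mathcal W}\frac1T\sum_t\Big\{f_t(\Xi_t(w))-\mathbb E[f_t(\Xi_t(w))\mid\mathcal G]\Big\}\le K\sqrt{NS/T}.$$

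*In particular,*

$$\frac1T\sum_t\mathbb E\|U_t\|\le K\big(1+\sqrt{NS/T}\big).\tag{A.1}$$

*Proof.* Given $\mathcal G$, the summands are independent over $t$. Symmetrization and vector contraction bound the left side by

$$\frac{2\sqrt2}{T}\sum_o\mathbb E\max_w\sum_tr_{to}\Xi_{to}(w).$$

Each coordinate has the form $\Xi_{to}(w)=\sum_jw_{jt}z_{jto}$, so the maximum separates over rows. Apply Lemma 1 to $(r_{to}z_{jto})_t$ for each $j$, given $\mathcal G$. A coordinate of $U_t$ contributes at most $\sum_j4\sigma\sqrt{ST/N}\,\mathbb E\|L_j\|\le K\sqrt{NST}$. Every other coordinate contributes at most $K\sqrt{ST}$.

For (A.1), take $f_t=\|U\|$ and use $\mathbb E[\|U_t(w)\|^2\mid\mathcal G]\le\sigma^2N^{-1}\sum_j\|L_j\|^2$. ∎

For $j\ne l$, define

$$u_{jlt}=(\Lambda_j-\Lambda_l)^\top F_t+\epsilon_{jt}-\epsilon_{lt},\qquad d_{jl}=\|\Lambda_j-\Lambda_l\|^2+2\sigma^2.$$

Let $\bar u_{jl}$ and $e_{jl}$ be the averages of $u_{jlt}$ and $u_{jlt}^2-d_{jl}$ over $Q_{jl}$. All these quantities are zero for $j=l$. Put $\Lambda^c=J\Lambda$, $\hat\Sigma=\Lambda^{c\top}\Lambda^c/N$ and $\kappa_l=\hat\Sigma^{-1}\Lambda^c_l$. Then

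$$\sum_l\kappa_l=0,\qquad \frac1N\sum_l\kappa_l\Lambda_l^\top=I,\qquad\frac1N\sum_l\|\kappa_l\|^2=O_p(1).\tag{A.2}$$

**Lemma 3.** *Suppose Assumptions 1 and 3 hold and $r=\sqrt{S/T}\to0$. Then $\hat\sigma^2\xrightarrow{p}\sigma^2$. With probability tending to one, there are an invertible matrix $M$ and a vector $c_0$ such that*

$$\hat\alpha_j=\alpha_j-\frac1N\sum_l\alpha_l+a_j,\qquad\check\Lambda_j:=M^\top\hat\Lambda_j+c_0=\Lambda_j+\rho_j.$$

*Here $a_j=N^{-1}\sum_l\bar u_{jl}=O_*(r)$, $\rho_j=O_*(r)$ and $M^\top\hat\Theta^{-1}M\xrightarrow{p}I$. If $A\equiv1$, then also*

$$\rho_j=-\frac1{2N}\sum_le_{jl}\kappa_l+O_*(1/T).\tag{A.3}$$

*Proof.* We work on the event $\min|Q_{jl}|\ge qT$, and all moments below include its indicator. We have $\hat m_{jl}=\alpha_j-\alpha_l+\bar u_{jl}$ and $\hat d_{jl}=d_{jl}+E_{jl}$, where $E_{jl}=e_{jl}-\bar u_{jl}^2$.

*Step 1: Pairwise moments.* Given $\mathcal G$, the sequences $V_{jt}V_{lt}u_{jlt}$ and $V_{jt}V_{lt}(u_{jlt}^2-d_{jl})$ are each centered and independent over $t$. Their variances are at most $d_{jl}$ and $Kd_{jl}^2$. The product of two rows of $A$ has at most $2S$ spells. By Lemma 1, the conditional second moments of $\bar u_{jl}$ and $e_{jl}$ are at most $Kr^2d_{jl}$ and $Kr^2d_{jl}^2$.

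Since $\bar u_{jl}^2\le d_{jl}+e_{jl}$, we have $\bar u_{jl}^4\le2d_{jl}\bar u_{jl}^2+e_{jl}^2$. As $\mathbb Ed_{jl}^2\le K$, both $\bar u_{jl}$ and $E_{jl}$ have second moments at most $Kr^2$. This proves the claim for $a_j$.

*Step 2: Eigenvalues.* Double centering gives

$$\hat B=\frac1N\Lambda^c\Lambda^{c\top}+\frac{\sigma^2}NJ+R,\qquad R=-\frac{JEJ}{2N}.$$

The rows of $R$ satisfy $2N\|R_{j\cdot}\|\le\|E_{j\cdot}\|+\|E\|_F/\sqrt N$. Thus $\sqrt NR_{j\cdot}=O_*(r)$ and $\|R\|_F=O_p(r)$. By Weyl's inequality, $\hat\Theta$ converges to the diagonal matrix of eigenvalues of $\operatorname{Var}\Lambda_1$. Since $E$ has zero diagonal, $\operatorname{tr}R=\mathbf 1^\top E\mathbf 1/(2N^2)=O_p(r)$. Hence $\hat\sigma^2\xrightarrow{p}\sigma^2$.

*Step 3: Eigenvectors.* Because $\hat B\mathbf 1=0$ and $\hat\Theta$ is invertible with probability tending to one, $J\hat\Lambda=\hat\Lambda$. With $\Omega=\hat\Theta-\sigma^2I/N$ and $H=\Lambda^{c\top}\hat\Lambda/N$, the eigenvalue equation reads

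$$\hat\Lambda\Omega=\Lambda^cH+R\hat\Lambda.$$

Multiplying by $\hat\Lambda^\top/N$ gives $\Omega=H^\top H+O_p(r)$. So $H^{-1}=O_p(1)$, and $M=\Omega H^{-1}$ satisfies $M^\top\hat\Theta^{-1}M\xrightarrow{p}I$. Moreover,

$$\hat\Lambda M=\Lambda^c+R\hat\Lambda H^{-1},$$

where the rows of the last term are $O_*(r)$. Multiplying by $\Lambda^{c\top}/N$ gives $HM=\hat\Sigma+O_p(r)$. Hence $\hat\Lambda H^{-1}=\hat\Lambda M(HM)^{-1}$ is within $O_p(\sqrt Nr)$ of $\Lambda^c\hat\Sigma^{-1}$ in Frobenius norm. Substitute this above, and let $c_0$ cancel the terms common to all rows. We obtain

$$\rho_j=-\frac1{2N}\sum_lE_{jl}\kappa_l+O_*(r^2),$$

which is $O_*(r)$ by the Cauchy–Schwarz inequality.

If $A\equiv1$, take $S=1$. Given $\mathcal G$, $\bar u_{jl}$ is then an average of independent variables, so $\mathbb E\bar u_{jl}^4\le K/T^2$. This yields (A.3). ∎

### A.2 Proof of Theorem 1

The weights $\hat\gamma$ are unchanged if $\hat L_j$ is replaced by $\check L_j=(1,\check\Lambda_j^\top)^\top$, and $\sum_j\hat\gamma_j\check L_j=\check L_i$. With $\theta_j=(a_j,\rho_j^\top)^\top$, this gives the identity

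$$\hat C_{it}-C_{it}=\sum_j\hat\gamma_j\epsilon_{jt}+G_t^\top\Big(\theta_i-\sum_j\hat\gamma_j\theta_j\Big).\tag{A.4}$$

On $\mathcal E_t$, put $\gamma_j=W_{jt}L_i^\top\Gamma_t^{-1}L_j/N$. Since $\sum_j\gamma_j=1$,

$$\frac1N\le\|\gamma\|^2=\frac{L_i^\top\Gamma_t^{-1}L_i}N\le\frac{\|L_i\|^2}{qN}.$$

By Lemma 3, replacing $L_j$ by $\check L_j$ changes $\Gamma_t$ by $O_p(r)$. Hence $\|\hat\gamma-\gamma\|=O_p(r/\sqrt N)$. Uniformly in $t$, it follows that

$$\hat C_{it}-C_{it}=\sum_j\gamma_j\epsilon_{jt}+O_p(r),\qquad\hat s_{it}=\sigma\|\gamma\|(1+o_p(1)).$$

**Part 1.** Define $\nu(\Gamma)=\Gamma^{-1}L_i/(L_i^\top\Gamma^{-1}L_i)^{1/2}$. Since $r\sqrt N\to0$,

$$Z_{it}=(1+o_p(1))\,\nu(\Gamma_t)^\top U_t/\sigma+o_p(1).$$

On the convex set $\{\Gamma\succeq qI/2\}$, we have $\|\nu\|^2\le2/q$ and

$$d\nu=-\Gamma^{-1}(d\Gamma)\nu+\tfrac12\,\nu\,\nu^\top(d\Gamma)\nu.$$

So $\nu$ is Lipschitz on this set, uniformly in $L_i$.

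Fix a bounded Lipschitz function $g$ with $\int g\,d\Phi=0$. Let $\Pi$ be the projection onto the centered ball of radius $R_0$. Let $\chi(\Gamma)$ be $2\lambda_{\min}(\Gamma)/q-1$ truncated to $[0,1]$. The function

$$f(\iota',U,\Gamma)=1\{\iota'=\iota\}\,\chi(\Gamma)\,g\big(\nu(\Gamma)^\top\Pi U/\sigma\big),\qquad\iota'\in\{0,1\},$$

set to zero where $\chi=0$, is Lipschitz with a nonrandom constant $K(R_0)$.

Consider a fixed $w$ with $\Gamma_t(w)\succeq qI/2$. Given $\mathcal G$, we have $\nu(\Gamma_t(w))^\top U_t(w)=\sum_jc_j\epsilon_{jt}$, with $\sum_jc_j^2=1$ and $|c_j|\le K\|L_j\|/\sqrt N$. The Berry–Esseen and Markov inequalities give, for all $t$ and $w$,

$$\big|\mathbb E[f(\Xi_t(w))\mid\mathcal G]\big|\le \frac K{N^{3/2}}\sum_j\|L_j\|^3+\frac K{R_0}\Big(\frac1N\sum_j\|L_j\|^2\Big)^{1/2}.$$

Apply Lemma 2 to $f_t=\pm f/K(R_0)$, where the sign is that of the number $\mathbb Ef(\Xi_t(A))$. Since $A\in\mathcal W$,

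$$\frac1T\sum_t|\mathbb Ef(\Xi_t(A))|\le K\,K(R_0)\sqrt{NS/T}+\frac K{\sqrt N}+\frac K{R_0}.$$

On $\mathcal E_t\cap\{\|U_t\|\le R_0\}$, we have $f(\Xi_t(A))=1\{W_{it}=\iota\}g(Z_{it})+o_p(1)$. By (A.1), the complements of these events have average probability at most $K/R_0+o(1)$. Let $N,T\to\infty$ and then $R_0\to\infty$. This gives

$$\frac1T\sum_t\big|\mathbb E[1\{W_{it}=\iota\}\,g(Z_{it})]\big|\to0.$$

For any tolerance, there is a finite family of bounded Lipschitz functions that brackets every half-line indicator, with gaps of Gaussian mean below that tolerance. Applying the last display to their centered versions proves Part 1.

**Part 2.** Take $S=1$ and fix $t$. Put $\omega_{jls}=1\{s\in Q_{jl}\}/|Q_{jl}|\le1/(qT)$ and

$$x_{js}=\frac1N\sum_{l\ne j}\omega_{jls}\begin{pmatrix}u_{jls}\\-\tfrac12(u_{jls}^2-d_{jl})\kappa_l\end{pmatrix}.$$

*Step 1: Expansion.* Since $x_{jt}=O_*(1/T)$, Lemma 3 gives $\theta_j=\sum_{s\ne t}x_{js}+O_*(1/T)$. The sum is independent of the errors at date $t$. Therefore

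$$\frac1N\sum_jW_{jt}\rho_j\epsilon_{jt}=O_p\big(T^{-1}+(NT)^{-1/2}\big).$$

As $U_t=O_p(1)$, the same bound holds for $\sum_j(\hat\gamma_j-\gamma_j)\epsilon_{jt}$. Thus (A.4) becomes

$$\hat C_{it}-C_{it}=\sum_j\gamma_j\epsilon_{jt}+\sum_{s\ne t}y_s+o_p(\delta^{-1/2}),\qquad y_s=G_t^\top\Big(x_{is}-\sum_j\gamma_jx_{js}\Big).$$

Given $\mathcal H=\sigma(\Lambda,V,F_t)$, all these summands are independent and centered. Their total variance is

$$\sigma_{it}^2=\sigma^2\|\gamma\|^2+\sum_{s\ne t}\operatorname{Var}(y_s\mid\mathcal H).\tag{A.5}$$

*Step 2: Uniform integrability.* We have

$$T|y_s|\le\sum_{j\ne l}c_{jl}\big(1+\|F_s\|^2+\epsilon_{js}^2+\epsilon_{ls}^2\big),\qquad c_{jl}=\frac KN\|G_t\|\big(1\{j=i\}+|\gamma_j|\big)d_{jl}(1+\|\kappa_l\|).$$

The $c_{jl}$ are $\mathcal H$-measurable. Their sum is $O_p(1)$, because $|\gamma_j|\le\|L_i\|\|L_j\|/(qN)$. By Jensen's inequality, convex combinations of copies of one square-integrable variable are uniformly square integrable. So the $Ty_s$ are conditionally uniformly square integrable whenever $\sum c_{jl}$ is bounded. In particular, $\sigma_{it}^2=O_p(1/\delta)$.

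*Step 3: Lower bound on the variance.* For $l\ne i$, the conditional covariances of $\epsilon_{is}$ with $u_{ils}$ and $u_{ils}^2$ are $\sigma^2$ and $\mathbb E\epsilon_{11}^3$. Also $\sum_{s\ne t}\omega_{ils}=1+O(1/T)$ and $\sum_{l\ne i}\kappa_l=-\kappa_i$. Hence

$$\sum_{s\ne t}\operatorname{Cov}(x_{is},\epsilon_{is}\mid\mathcal H)=(\sigma^2,0^\top)^\top+o_p(1).$$

For $j\ne i$, the same sum with $x_{js}$ has norm at most $K(1+\|\kappa_i\|)/N$. Since $\gamma_i=o_p(1)$ and $\sum_j|\gamma_j|=O_p(1)$, the conditional covariance of $\sum_{s\ne t}y_s$ and $\sum_{s\ne t}\epsilon_{is}$ is $\sigma^2+o_p(1)$. The Cauchy–Schwarz inequality gives

$$\sigma_{it}^2\ge\sigma^2/N+(\sigma^2+o_p(1))/T.$$

Steps 2 and 3, together with $\max_j|\gamma_j|/\|\gamma\|\xrightarrow{p}0$, verify the conditional Lindeberg condition in probability. This proves Part 2. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

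Define $g_j=T_0^{-1}\sum_{s\le T_0}G_s\epsilon_{js}$, which is $O_*(T^{-1/2})$.

**Lemma 4.** *Under Assumptions 2 and 3, the estimates from dates $t\le T_0$ satisfy $\hat\sigma^2\xrightarrow{p}\sigma^2$. There is an invertible affine transform $\check\Lambda_j=M^\top\hat\Lambda_j+c_0$, with $M^\top\hat\Theta^{-1}M\xrightarrow{p}I$, such that for all $j$ and $t$,*

$$Y_{jt}-\hat\alpha_j=\check L_j^\top\beta_t+\epsilon_{jt}-G_t^\top\check g_j.\tag{A.6}$$

*Here $\check L_j-L_j=O_*(T^{-1/2})$ and $\check g_j-g_j=O_*((\delta T)^{-1/2})$. The slope part of $\beta_t$ is $F_t-F^0$, where $F^0=T_0^{-1}\sum_{s\le T_0}F_s$.*

*Proof.* Apply Lemma 3 to the complete $N\times T_0$ panel. Let $X_{js}=\Lambda_j^\top F_s+\epsilon_{js}$, and let $D_{jl}$ be the average of $X_{js}X_{ls}-\mathbb E[X_{js}X_{ls}\mid\Lambda]$ over $s\le T_0$. Then $e_{jl}=D_{jj}+D_{ll}-2D_{jl}$. By (A.2) and (A.3), up to a vector common to all $j$,

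$$\rho_j=\frac1N\sum_lD_{jl}\kappa_l+O_*(1/T).$$

By (A.2) again, $N^{-1}\sum_l\kappa_lX_{ls}=F_s+\nu_s$, where $\nu_s=N^{-1}\sum_l\kappa_l\epsilon_{ls}$. Let $S_F=T_0^{-1}\sum_{s\le T_0}F_sF_s^\top$, and let $f_j$ be the last $k$ coordinates of $g_j$. Then

$$\frac1N\sum_lD_{jl}\kappa_l=(S_F-I)\Lambda_j+f_j+\frac1{T_0}\sum_{s\le T_0}\big(\nu_sX_{js}-\mathbb E[\nu_sX_{js}\mid\Lambda]\big).$$

The last term is $O_*((NT)^{-1/2})$. Indeed, its summands are conditionally independent, $\mathbb E[\|\nu_s\|^4\mid\Lambda]=O_p(N^{-2})$, and $\mathbb E[X_{js}^4\mid\Lambda]\le K\|L_j\|^4$.

Remove the common vector from the transform of Lemma 3, and multiply by $S_F^{-1}=I+O_p(T^{-1/2})$. This gives a new transform

$$\check\Lambda_j=\Lambda_j+f_j+\varrho_j,\qquad\varrho_j=O_*((\delta T)^{-1/2}).$$

Up to a common constant, $\hat\alpha_j$ equals $\alpha_j+\Lambda_j^\top F^0$ plus the first coordinate of $g_j$. Substitution yields (A.6) with

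$$\check g_j-g_j=\begin{pmatrix}-(f_j+\varrho_j)^\top F^0\\ \varrho_j\end{pmatrix}.$$

Since $F^0=O_p(T^{-1/2})$, this has the stated order. ∎

For $v\in\mathcal V$, write

$$\beta(v)=\sum_tv_t\beta_t,\qquad G(v)=\sum_tv_tG_t,\qquad\zeta_j(v)=\sum_tv_t\epsilon_{jt}-G(v)^\top g_j.$$

Fitted values are invariant under affine changes of the regressors, so we express $\hat\beta(v)$ in the coordinates $\check L_j$.

**Lemma 5.** *Suppose Assumptions 2 and 3 hold, $m/N\to0$ and $mn\to\infty$. Then $\max_{v\in\mathcal V}\|\hat\beta(v)-\beta(v)\|\xrightarrow{p}0$, and*

$$\frac1m\sum_b\big|\tilde C_{jb}-\bar C_{jb}-\bar G_b^\top g_j\big|=o_*\big((mn)^{-1/2}\big).\tag{A.7}$$

*Proof.* Note that $\pi\to0$ and $\pi N\to\infty$. Each of $\sqrt{m/N}$, $(mn)^{-1/2}$ and $\delta^{-1/2}$ is at most $\pi^2$.

*Step 1: Gaussian approximation.* With probability tending to one, $\sum_t\|G_t\|^3\le KT$. Condition on such an $F$. Then $\|G(v)\|\le K\sqrt T$ for all $v$. The variables $\zeta_j(v)=\sum_tc_t\epsilon_{jt}$ are i.i.d. over $j$, with $c_t=v_t$ for $t>T_0$ and $|c_t|\le K\|G_t\|/\sqrt T$ for $t\le T_0$. Their standard deviation $\sigma_v$ lies in $[\sigma,K]$, and $\sum_t|c_t|^3\le K(mn)^{-1/2}$. By the Berry–Esseen bound,

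$$\max_v\sup_x\big|\mathbb P(\zeta_j(v)\le\sigma_vx\mid F)-\Phi(x)\big|\le K\pi^2.\tag{A.8}$$

*Step 2: Counting units in the tails.* Since $\mathbb E[L_1L_1^\top]\succ0$, the support of $L_1$ contains a basis $\ell_0,\dots,\ell_k$. Choose $c_1>0$ such that $\max_o|\ell_o^\top\Delta|\ge3c_1\|\Delta\|$ for all $\Delta$. Put $p=\min_o\mathbb P(\|L_1-\ell_o\|\le c_1)>0$. Fix $a>0$ and set $\lambda=c_1a/5$.

Write $\bar\Phi=1-\Phi$, and define $z$ by $\bar\Phi(z)=\pi$. Given $F$, the triples $(1\{j\in\mathcal N_*\},L_j,\epsilon_{j\cdot})$ are i.i.d. with independent components. Apply Hoeffding's inequality to $(2k+3)2^m$ events and use (A.8). Uniformly in $v$, $o$ and the sign,

$$\frac1N\#\{j:|\zeta_j(v)|>\sigma_vz+\lambda\}\le2\bar\Phi(z+\lambda/K)+O_p(\pi^2),\tag{A.9}$$

$$\frac1N\#\{j\in\mathcal N_*:\|L_j-\ell_o\|\le c_1,\ \pm\zeta_j(v)>\sigma_vz-\lambda\}\ge\eta p\,\bar\Phi(z-\lambda/K)-O_p(\pi^2).\tag{A.10}$$

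As $z\to\infty$, the ratio $\bar\Phi(z+x)/\bar\Phi(z)$ tends to zero for $x>0$ and to infinity for $x<0$. So the share in (A.9) is $o_p(\pi)$, and all the shares in (A.10) exceed $3\pi$ with probability tending to one.

Call $j$ *bad* if $\|\check L_j-L_j\|>c_1$ or $\max_v|G(v)^\top(\check g_j-g_j)|>\lambda$. By Lemma 4, the share of bad units is $O_p(1/\delta)=o_p(\pi)$.

*Step 3: Comparing objective values.* By (A.6), the residual of unit $j$ at $\beta(v)+\Delta$ is

$$\zeta_j(v)-G(v)^\top(\check g_j-g_j)-\check L_j^\top\Delta.$$

The following holds for all $v$ with probability tending to one. At $\Delta=0$, fewer than $h$ absolute residuals exceed $\sigma_vz+2\lambda$. So the objective is at most $\sigma_vz+2\lambda$.

Now let $\|\Delta\|\ge a$, and pick $o$ with $|\ell_o^\top\Delta|\ge3c_1\|\Delta\|$. If $j$ is not bad and $\|L_j-\ell_o\|\le c_1$, then $\check L_j^\top\Delta$ has the sign of $\ell_o^\top\Delta$ and magnitude at least $c_1a=5\lambda$. Use (A.10) with the opposite sign. At least $2\pi N\ge h$ units of $\mathcal N_*\subseteq\mathcal N_c$ then have absolute residuals above $\sigma_vz+3\lambda$. Such a $\Delta$ cannot be a minimizer. Since $a$ was arbitrary, the first claim follows.

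*Step 4: Aggregation.* By (A.6),

$$\hat\psi_j(v)-\sum_tv_t(C_{jt}+G_t^\top g_j)=\check L_j^\top(\hat\beta(v)-\beta(v))+G(v)^\top(\check g_j-g_j).$$

Let $\varepsilon_j^*$ be the largest absolute value of this expression over $v$. Then $\varepsilon_j^*=o_*(1)$. In the last step of the estimator, the candidate $c_b=\bar C_{jb}+\bar G_b^\top g_j$ has objective value $\varepsilon_j^*$. By the triangle inequality,

$$\sqrt{n/m}\,\sum_b|\tilde C_{jb}-c_b|=\max_v\Big|\sum_b(\tilde C_{jb}-c_b)\sum_{t\in B_b}v_t\Big|\le2\varepsilon_j^*.$$

This is (A.7). ∎

**Proof of Theorem 2.** Since $mn\ge cT$, (A.7) gives

$$\tilde C_{ib}-\bar C_{ib}=\bar G_b^\top g_i+o_p(T^{-1/2})$$

at a uniformly drawn block. The vector $g_i$ is independent of $\bar G_b$. It averages $T_0$ i.i.d. centered vectors with covariance $\sigma^2I$ and finite third moments. By the Berry–Esseen bound, $\sqrt{T_0}\,\bar G_b^\top g_i/(\sigma\|\bar G_b\|)$ converges to $\mathcal N(0,1)$ uniformly in $b$.

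It remains to treat $\tilde s_b$. By (A.6), the least squares coefficient in the coordinates $\check L_j$ differs from $\bar\beta_b$ by

$$\Big(\frac1N\sum_{j\in\mathcal N_c}\check L_j\check L_j^\top\Big)^{-1}\frac1N\sum_{j\in\mathcal N_c}\check L_j\big(\bar\epsilon_{jb}-\bar G_b^\top\check g_j\big).$$

The inverse is $O_p(1)$. By (A.1) for the reduced pattern, the average over $b$ of $\|N^{-1}\sum_{j\in\mathcal N_c}L_j\bar\epsilon_{jb}\|$ is $O_p(\delta^{-1/2})$. The remaining terms average to $O_p(T^{-1/2})$, by Lemma 4 and the Cauchy–Schwarz inequality.

Thus $M^{-1}\hat F_b=\bar F_b+o_p(1)$ at a uniformly drawn block. Since $M^\top\hat\Theta^{-1}M\xrightarrow{p}I$, we get $T_0\tilde s_b^2=\sigma^2\|\bar G_b\|^2+o_p(1)$, where $\|\bar G_b\|\ge1$. The studentized statistic therefore differs from the uniformly normal one above by $o_p(1)$ at a uniformly drawn block. Averaging the resulting bounds on the Kolmogorov distances over $b$ completes the proof. ∎

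**Proof of Corollary 1.** Take $m=1$, and let $v$ be the nonnegative element of $\mathcal V$. By (A.7),

$$\sqrt n(\bar Y_j-\tilde C_j)=\zeta_j(v)+o_*(1).$$

Since $\bar G\xrightarrow{p}(1,0^\top)^\top$ and $T_0^{-1}\sum_{s\le T_0}G_sG_s^\top\xrightarrow{p}I$, we have $\sigma_v^2=\sigma^2(1+n/T_0)+o_p(1)$. The first claim follows from (A.8). The $\zeta_j(v)$ are i.i.d. given $F$, so the second follows from (A.8) and the Dvoretzky–Kiefer–Wolfowitz inequality. ∎

### A.4 Proof of Theorem 3

**Sufficiency.** Part 2 follows from Theorem 1. For Part 1, use Theorem 1 on the reduced pattern when $N\le T$. When $N>T$, use Theorem 2 with $n=1$ and $m=T-T_0$.

**Necessity.** Suppose that $(\check C_{it},\check s_{it})$ achieves $\sqrt\delta$-normal inference. In Parts 1 and 2 we use models with $\mu=\alpha_j=0$, standard normal $\Lambda,F,\epsilon$, and $\xi_t=0$ for $t\le T_0$. In Part 2, set $T_0=\lceil T/2\rceil$. Write $T_1=T-T_0$, and let $\mathcal D$ consist of the data together with $(\Lambda,F)$.

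*Step 1: Normal inference must detect shifts.* Consider a family of such models in which every sequence satisfies the assumptions. The two defining properties hold along every sequence, so they hold uniformly over the family by a subsequence argument. In particular, there is $K_0$ such that, eventually, $\check s_{it}>K_0\delta^{-1/2}$ has probability at most $1/20$ on average over $t>T_0$, in every model of the family.

Take a prior on the family under which $\xi_t=\pm b_t$ with equal probabilities, where $b_t\ge b>0$ for $t>T_0$. Let $P_t^\pm$ be the law of $\mathcal D$ given $\xi_t=\pm b_t$, and put

$$Z_t^\pm=\frac{\check C_{it}-\Lambda_i^\top F_t\mp b_t}{\check s_{it}}.$$

Conditioning on one sign at most doubles the prior weights. So the average Kolmogorov distance between $\Phi$ and the law of $Z_t^\pm$ under $P_t^\pm$ tends to zero. Consequently, the expectations of $\Phi(Z_t^+)$ under $P_t^+$ and of $\Phi(Z_t^-)$ under $P_t^-$ both average to $1/2+o(1)$. Likewise, the event $\{|Z_t^+|\le1,\ \check s_{it}\le K_0\delta^{-1/2}\}$ eventually has average $P_t^+$-probability at least $1/2$.

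Since $Z_t^-=Z_t^++2b_t/\check s_{it}$, the difference $\Phi(Z_t^-)-\Phi(Z_t^+)$ is nonnegative. On the event above, it is at least $\phi(2)\min(1,2b\sqrt\delta/K_0)$. Comparing the expectations of $\Phi(Z_t^-)$ under $P_t^+$ and $P_t^-$ gives

$$\frac1{T_1}\sum_{t>T_0}\mathrm{TV}(P_t^+,P_t^-)\ge\frac{\phi(2)}2\min\Big(1,\frac{2b\sqrt\delta}{K_0}\Big)-o(1).\tag{A.11}$$

*Step 2: Part 1.* Pass to a subsequence with $N\asymp T$. Index the family by $a\in(0,a_0]$ and $v\in\{\pm T_1^{-1/2}\}^{T_1}$, where $a_0$ is small. Set $\xi_t=av_t$ for $t>T_0$. Then

$$X_j=\sum_{t>T_0}v_t(Y_{jt}-\Lambda_j^\top F_t)\sim\mathcal N(a,1).$$

Let $p_0=(1+\eta)/2$ and $\ell(x)=e^{ax-a^2/2}$. Let $p(x)$ be $p_0/\ell(x)$ truncated to $[\eta,1]$. Independently across units, let $j$ stay untreated with probability $p(X_j)$ and otherwise adopt at $T_0+1$. Assumption 2 holds. Call the resulting law $P_v$.

Let $P_0$ be the model with $\xi=0$ in which each unit stays untreated with probability $p_0$, independently of everything else. Given $(\Lambda,F)$, the likelihood ratio of one unit's data under $P_v$ against $P_0$ is $p(X_j)\ell(X_j)/p_0$ for a control. It is $(1-\bar p)/(1-p_0)$ for a treated unit, where $\bar p=\int p\ell\,d\Phi$.

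For small $a_0$, we have $p(x)\ell(x)=p_0$ whenever $|x|\le c/a$. The chi-squared divergence for one unit is therefore

$$\frac1{p_0}\int(p\ell-p_0)^2d\Phi+\frac{(\bar p-p_0)^2}{1-p_0}\le K\int_{|x|>c/a}(1+\ell)^2d\Phi\le Ke^{-c'/a^2},$$

by the Cauchy–Schwarz inequality. Hence $\mathrm{KL}(P_v\|P_0)\le KNe^{-c'/a^2}$ for the laws of $\mathcal D$.

Fix $a$ and draw $v$ uniformly. Let $\mathsf I$ denote mutual information. By Pinsker's inequality and the independence of the $v_t$,

$$\frac12\sum_{t>T_0}\mathrm{TV}(P_t^+,P_t^-)^2\le\sum_{t>T_0}\mathsf I(v_t;\mathcal D)\le\mathsf I(v;\mathcal D)\le\max_v\mathrm{KL}(P_v\|P_0).$$

Since $N\asymp T_1$, the left side of (A.11) is at most $Ke^{-c'/(2a^2)}$. With $b=a/\sqrt{T_1}$, the right side is at least $ca-o(1)$. None of these constants depends on $a$, because $K_0$ was chosen for the whole family. A sufficiently small $a$ gives a contradiction.

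*Step 3: Part 2.* Pass to a subsequence with $NS/T\ge c$. Put $S'=\min(S,\lfloor T/4\rfloor)$, and split the dates after $T_0$ into $S'$ intervals of length at most $T/S'$. Define two models, labeled $\pm$, by $\xi_t=\pm|B|^{-1/2}$ on each such interval $B$. Then

$$X_{jB}=|B|^{-1/2}\sum_{t\in B}(Y_{jt}-\Lambda_j^\top F_t)\sim\mathcal N(\pm1,1).$$

Observe all dates up to $T_0$. Independently over $(j,B)$, observe all of $B$ for unit $j$ with probability

$$\frac{\min\{\phi(X_{jB}-1),\,\phi(X_{jB}+1)\}}{\phi(X_{jB}\mp1)},$$

and otherwise observe none of it.

Each unit has at most $1+\lfloor S'/2\rfloor\le S$ spells. The observation indicators of the intervals are i.i.d. with mean $2\Phi(-1)$ and are independent of $\Lambda$. So Assumption 1 holds.

In both models, the sub-density of an observed interval is the minimum of the two Gaussian densities. Thus $\mathcal D$ has the same law in both, and the left side of (A.11) is zero. But we may take $b=\sqrt{S'/T}\ge c\,\delta^{-1/2}$, so the right side is bounded away from zero. This is a contradiction.

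*Step 4: Part 3.* Let the errors have density $f(x)=e^{-|x|}/2$. Set $\xi_t=\pm a$ at the prescribed date, and set all other fixed effects to zero. With $X_j=Y_{jt}-\Lambda_j^\top F_t$, let unit $j$ stay untreated with probability $p_0f(X_j)/f(X_j\mp a)$ and otherwise adopt at $T_0+1$.

This probability lies in $[p_0e^{-a},p_0e^a]$, which is contained in $[\eta,1]$ for a small fixed $a>0$. In both models, the controls' values of $X_j$ have sub-density $p_0f$. Hence $\mathcal D$ has the same law in both, while $C_{it}$ differs by $2a$. No estimator is consistent in both models. ∎
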